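# A Solution of the Guarantee Problem of Superiorization Based on Energy Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superiorization perturbs a feasibility-seeking algorithm with summable subgradient steps for a convex objective. Its guarantee problem asks when the perturbed algorithm reaches an objective value no larger than that of the unperturbed one. We settle this problem for a class of algorithms that includes dynamic string-averaging projections. For prescribed step-sizes, we give a necessary and sufficient condition, on the step-sizes alone, for a sequence of schedules to succeed eventually on every improvable instance with bounded level sets. For geometric schedules, we obtain an explicit threshold of sharp order, beyond which superiorization solves linear programs exactly. We also derive an adaptive rule that uses no problem constants. Its steps are summable, and its improvement is strict, whenever any improvement is possible. Examples show that the restrictions in these statements are needed.

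## I. Introduction

We study iterations that seek a point in a closed convex set $F$ while trying to lower a convex objective $f$. A *basic algorithm*, such as cyclic projection onto the individual constraints, generates iterates $x_i$ that converge to some $x_\infty\in F$. Its *superiorized version* starts from the same point and uses the same operators, but inserts subgradient steps for $f$ between them. If the step lengths are summable, the new iterates $w_i$ also converge to a point $w_\infty\in F$. The purpose of the steps is to achieve
$$f(w_\infty)\le f(x_\infty). \tag{1}$$

The method goes back to [1] and has been applied to tomography, treatment planning and large linear programs [2]–[4]. Inequality (1) is routinely observed in experiments. However, each feasibility step may undo the decrease that preceded it, and only a finite total step length is available to repair the loss. Finding conditions that ensure (1) is known as the *guarantee problem* of superiorization [4].

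Several partial answers exist. It is shown in [5] that either $w_\infty$ is optimal or the iterates are eventually strictly Fejér monotone with respect to the minimizers. This does not compare the two limits. The work [6] supports (1) by a concentration-of-measure argument. Failures of (1) are discussed in [7], [8]. The closest work is [9], which proves that if (1) fails, then $\|w_i-x_i\|$ eventually decreases strictly. The resulting sufficient conditions refer to the infinite trajectories and, as noted in [9], cannot in general be verified during a run. That paper lists precise conditions for success as the central open question.

Related tools come from subgradient optimization. Non-summable steps combined with feasibility operators lead to constrained minimizers [10], but lie outside the summable framework. Geometric steps converge on sharp problems when the projections are exact [11], [12]. Steps proportional to the excess of $f$ over a target level are due to Polyak [13], and levels controlled by the path length appear in [14]. Subgradient-projection steps were used for superiorization in [15].

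Our starting point is the analysis of sparse diffusion LMS filters by Di Lorenzo and Sayed [16]. They ask when a recursion with an added subgradient term outperforms its unregularized counterpart. They isolate the effect of that term as a quadratic in its weight, bound the linear coefficient by convexity, and minimize the bound online. Their rule needs a prior bound on $f$ at the unknown parameter. We apply the same argument at two other reference points where $f$ is controlled without prior knowledge: the nearest point of a feasible level set, and the unperturbed iterate.

This yields three contributions: (a) an exact characterization of the sequences of schedules that eventually guarantee (1); (b) an explicit condition of sharp order for geometric schedules; and (c) an adaptive rule that improves strictly on every instance where improvement is possible. The results concern limits and subgradient perturbations, as in [5], [8], [9]. We do not address finite stopping rules or derivative-free perturbations.

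Section II describes the algorithms, and Section III contains the analysis and the adaptive rule. Section IV gives the examples that prove necessity and sharpness. Section V concludes.

**Notation:** $\mathcal H$ is a real Hilbert space. We write $\Pi_C$ for the projection onto a closed convex set $C$, $d(w,C)$ for the distance to it, and $(t)_+=\max\{t,0\}$. We set $f^o=\inf_F f$ and $K_\ell=\{z\in F:f(z)\le \ell\}$.

## II. Superiorization of Feasibility-Seeking Algorithms

### A. Basic and Superiorized Strategies

Let $F\subset\mathcal H$ be nonempty, closed and convex. The basic algorithm is $x_{i+1}=T_ix_i$ for given operators $T_i:\mathcal H\to\mathcal H$. We write $T_{i,n}=T_{i+n-1}\cdots T_i$.

> **Superiorized algorithm**
>
> Set $w_0=x_0$. At time $i\ge0$, pick $\gamma_i\in[0,1]$ and any $s_i\in\partial f(w_i)$. Put $g_i=s_i/\|s_i\|$, or $g_i=0$ if $s_i=0$, and compute
> $$\begin{cases}\psi_i=w_i-\gamma_ig_i&\text{(perturbation step)}\\ w_{i+1}=T_i\psi_i&\text{(feasibility step)}\end{cases}\tag{2}$$

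All results hold for every choice of subgradients.

**Assumption 1 (Regular basic algorithm)** *Each $T_i$ is nonexpansive and fixes every point of $F$. For every bounded set $\mathcal B$ and every $\varepsilon>0$, there are $P\ge1$ and $\delta>0$ such that*
$$\|T_{i,P}w-z\|^2\le\|w-z\|^2-\delta$$
*for all $i\ge 0$, all $z\in F$, and all $w\in\mathcal B$ with $d(w,F)\ge\varepsilon$.*

**Assumption 2 (Convex objective)** *The function $f:\mathcal H\to\mathbb R$ is convex and Lipschitz on bounded sets.*

In finite dimensions, the Lipschitz property follows from convexity. Versions of (2) with a bounded number of perturbations per feasibility step are obtained by inserting identity operators. This preserves Assumption 1 and the unperturbed limit.

The usual algorithms satisfy Assumption 1. Let $U_1,U_2,\ldots$ be finitely or countably many firmly nonexpansive maps with common fixed point set $F$, and fix $\omega\in(0,1]$ and $q\ge1$. In a *string-averaging method*, each $T_i$ is a convex combination, with weights at least $\omega$, of compositions of at most $q$ factors of the form
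$$I+\lambda(U_j-I),\qquad \omega\le\lambda\le2-\omega .$$
Empty compositions are allowed, and each $U_j$ occurs in every $P_j$ consecutive operators, for some $P_j<\infty$. The family is *regular* if $d(v_n,F)\to0$ for every bounded sequence such that $\|U_jv_n-v_n\|\to0$ for each $j$. By compactness, regularity is automatic in finite dimensions.

**Lemma 1 (String averaging)** *For a string-averaging method, all $w\in\mathcal H$, $z\in F$ and $P\ge P_j$ satisfy*
$$\|T_{i,P}w-z\|^2\le\|w-z\|^2-\Big(\frac{\omega}{2Pq}\Big)^2\|U_jw-w\|^2. \tag{3}$$
*If the family is regular, then Assumption 1 holds.*

**Proof.** Given in Appendix A. ∎

An *instance* consists of $F$, $\{T_i\}$, $f$ and $x_0$ satisfying Assumptions 1 and 2. A *projection instance* is one that comes from a finite regular family $U_j=\Pi_{C_j}$. This covers the dynamic string-averaging projection method of [5], [8], [17], and hence the Kaczmarz and Cimmino methods. Lemma 1 also covers the inconsistent setting of [9] under its hypotheses for strong convergence, with the $U_j$ taken to be suitable relaxations of its output operators.

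### B. Step-Size Schedules

A *schedule* is a summable sequence $\{\gamma_i\}$ in $[0,1]$. Its *remaining budget*, *total budget* and *coarseness* are, respectively,
$$R_i=\sum_{j\ge i}\gamma_j,\qquad B=R_0,\qquad \rho=\sup_{i\ge0}\frac{\gamma_i}{1+R_i}.$$
Thus $\rho$ is small when every step is either small or followed by a large budget. The common choice $\gamma_i=a\alpha^i$, with $0<a\le 1$ and $0<\alpha<1$, has $B=a/(1-\alpha)$ and $\rho\le1-\alpha$.

Write $d_i=d(w_i,F)$. The next lemma, like Lemma 1, is of a standard type [17], [18].

**Lemma 2 (Perturbation resilience)** *Under Assumption 1:*

*(a) $\|w_{i+n}-T_{i,n}w_i\|\le\gamma_i+\cdots+\gamma_{i+n-1}$.*

*(b) For every bounded $\mathcal B$ and $\varepsilon>0$, there is $n\ge1$ such that $d(T_{i,n}w,F)\le\varepsilon$ for all $i$ and all $w\in\mathcal B$. Hence $d_i\to0$ whenever $\{w_i\}$ is bounded and $\gamma_i\to0$.*

*(c) For every schedule, $w_i$ converges in norm to some $w_\infty\in F$, and $\|w_i-w_\infty\|\le2d_i+R_i$.*

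**Proof.** Given in Appendix A. ∎

The zero schedule gives the limit $x_\infty$. We call an instance *improvable* if $f(x_\infty)>f^o$.

## III. Performance Analysis

### A. Energy Relation

For any reference point $z\in\mathcal H$, nonexpansiveness gives
$$\boxed{\ \|w_{i+1}-T_iz\|^2\le\|w_i-z\|^2+\gamma_i\big(\gamma_i-2\langle g_i,w_i-z\rangle\big)\ }\tag{4}$$
When $s_i\neq0$, convexity gives
$$\langle g_i,w_i-z\rangle\ge\frac{f(w_i)-f(z)}{\|s_i\|}. \tag{5}$$
These are the deterministic counterparts of the relations used in [16].

The operators $T_i$ can increase $f$, but they cannot increase the distance to $K_\ell$. We therefore first take $z=\Pi_{K_\ell}w_i$. Suppose that $K_\ell\ne\emptyset$ and that, for some $\sigma>0$,
$$f(z)-\ell\ge\sigma\,d(z,K_\ell)\qquad\text{for all }z\in F\setminus K_\ell. \tag{6}$$

**Lemma 3 (Budget inequality)** *Consider an instance satisfying (6), and any schedule. Suppose the iterates lie in an open ball, possibly of infinite radius, that is centered in $F$ and on which $f$ is $L$-Lipschitz, with $L\ge\sigma$. Put $c=\sigma/L$ and $V_i=d(w_i,K_\ell)$. Then, for every $m\ge0$,*
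$$d(w_\infty,K_\ell)\le\max\Big\{V_m-\frac c2R_m,\ \sup_{i\ge m}\Big[\frac{4d_i+2\gamma_i}{c}-\frac c2R_{i+1}\Big]\Big\}. \tag{7}$$

**Proof.** Suppose first that $cV_i>4d_i+\gamma_i$. Then $V_i>d_i$, so $\Pi_Fw_i\notin K_\ell$. This point lies in the ball, and (6) gives
$$f(w_i)-\ell\ge\sigma(V_i-d_i)-Ld_i\ge L(cV_i-2d_i)>0.$$
Hence $0<\|s_i\|\le L$. Relations (4) and (5) with $z=\Pi_{K_\ell}w_i$ now give
$$V_{i+1}^2\le V_i^2-2\gamma_i(cV_i-2d_i)+\gamma_i^2\le V_i^2-c\gamma_iV_i .$$
Since $V_i>\gamma_i$, it follows that $V_{i+1}\le V_i-c\gamma_i/2$.

In the opposite case, $V_{i+1}\le V_i+\gamma_i\le(4d_i+2\gamma_i)/c$.

At each time, therefore, $V_{i+1}-\frac c2R_{i+1}$ is bounded either by $V_i-\frac c2R_i$ or by the bracket in (7). Induction from $m$ and the limit $i\to\infty$ give the claim. ∎

### B. Comparison with the Unperturbed Algorithm

The following assumption is used only in this subsection. In finite dimensions, it says that the set of constrained minimizers is nonempty and bounded.

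**Assumption 3 (Bounded level sets)** *Every set $K_\ell$ is bounded.*

**Lemma 4 (Uniform boundedness)** *For every instance satisfying Assumption 3, there are $\gamma_{\max}\in(0,1]$ and a bounded set that contains all trajectories of (2) with steps in $[0,\gamma_{\max}]$. For projection instances, one can take $\gamma_{\max}=1$.*

**Proof.** Given in Appendix A. ∎

**Theorem 1 (Guarantee for fine schedules)** *Consider an improvable instance satisfying Assumption 3. There is $b_0>0$, depending only on the instance, with the following property. For every $b>0$ there is $\varepsilon>0$ such that every schedule in $[0,\gamma_{\max}]$ with $B\ge b$ and $\rho\le\varepsilon$ satisfies*
$$f(w_\infty)-f^o\le\frac{b_0}{b_0+b}\,\big(f(x_\infty)-f^o\big). \tag{8}$$
*In particular, (1) holds strictly.*

**Proof.** Given in Appendix B. ∎

**Remark 1:** Any positive budget suffices if it is spent finely enough. For $\gamma_i=a\alpha^i$ with a fixed $a\le\gamma_{\max}$, inequality (1) holds strictly for all $\alpha$ close to one, and $f(w_\infty)\to f^o$ as $\alpha\to1$.

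Example 1 below shows that every nonzero schedule fails on some improvable instance. Thus $\varepsilon$ must depend on the instance, and an instance-independent condition has to concern families of schedules. We call a sequence of schedules *eventually superior* if, on every improvable projection instance satisfying Assumption 3, all but finitely many of its members satisfy (1).

**Theorem 2 (Necessary and sufficient condition)** *A sequence of nonzero schedules, with budgets $B_n$ and coarseness values $\rho_n$, is eventually superior if and only if*
$$\boxed{\ \liminf_{n\to\infty}B_n>0\qquad\text{and}\qquad\lim_{n\to\infty}\rho_n=0\ }$$

**Proof.** Sufficiency follows from Theorem 1 with $\gamma_{\max}=1$. If $\limsup\rho_n>0$, Example 1 gives one instance on which infinitely many of the schedules violate (1). If $\liminf B_n=0$, Example 2 does the same. Both are improvable projection instances with compact $F$. ∎

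### C. Geometric Schedules

The condition becomes explicit when the basic algorithm converges linearly. Suppose that, for some integer $\tau\ge1$,
$$d(T_{i,\tau}w,F)\le\tfrac12\,d(w,F)\qquad\text{for all } i \text{ and } w. \tag{9}$$

**Theorem 3 (Explicit threshold)** *Consider an instance satisfying (6) and (9), in which $f$ is $L$-Lipschitz on $\mathcal H$ and $L\ge\sigma$. If $\gamma_i=a\alpha^i$ and*
$$\frac1{1-\alpha}\ge\frac{16L^2}{\sigma^2}\Big(\frac{d(x_0,K_\ell)}{a}+3\tau\Big), \tag{10}$$
*then $f(w_\infty)\le\ell$ and $\|w_i-w_\infty\|=O(\alpha^i)$.*

**Proof.** Given in Appendix C. ∎

**Corollary 1 (Exact solution of linear programs)** *Consider a projection instance in $\mathbb R^M$ with polyhedral sets $C_j$. Let $f$ be a maximum of finitely many affine functions that is bounded below on $F$. For every $a\in(0,1]$ and all $\alpha$ close enough to one, the schedule $a\alpha^i$ makes $w_i$ converge linearly to a minimizer of $f$ over $F$.*

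**Proof.** Hoffman's theorem [19] states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Applied to $F$, it gives $d(w,F)\le\kappa\max_jd(w,C_j)$ for some $\kappa$. By (3) with $z=\Pi_Fw$, every $\max_jP_j$ consecutive operators then contract $d(\cdot,F)$ by a fixed factor below one, which gives (9).

The minimum of $f$ over $F$ is attained, because it is the value of a bounded linear program. Hoffman's theorem applied to $K_{f^o}$ gives (6) with $\ell=f^o$. Theorem 3 now applies. ∎

**Remark 2:** Corollary 1 covers linear objectives, as in [3], as well as the $\ell_1$-norm and anisotropic total variation. Example 3 shows that the order $\tau L^2/\sigma^2$ in (10) cannot be lowered, even if one asks only for (1).

### D. Adaptation of the Step-Size

We now remove the dependence on unknown constants by taking $z=x_i$ in (4). The distance $\|w_i-x_i\|$ was studied in [9] for given step-sizes, and here we use it to choose them. By (5), its square changes by at most
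$$\gamma_i\Big(\gamma_i-2\,\frac{f(w_i)-f(x_i)}{\|s_i\|}\Big).$$
The nonnegative minimizer of this quadratic is $(f(w_i)-f(x_i))_+/\|s_i\|$. This is the rule of [16] for a single node, with the prior bound replaced by the observable value $f(x_i)$.

Since $w_0=x_0$, this rule would never take a step. We therefore add a margin that shrinks as budget is spent. We also let the user keep any nominal schedule $\{\bar\gamma_i\}$, possibly zero, whose total budget we denote by $\bar B$.

> **Superiorized algorithm with adaptive step-size**
>
> Run (2) alongside $x_{i+1}=T_ix_i$. With $S_i=1+\sum_{j<i}\gamma_j$, take $\gamma_i=\bar\gamma_i$ if $s_i=0$, and otherwise
> $$\gamma_i=\min\Big\{1,\ \max\Big\{\bar\gamma_i,\ \frac{f(w_i)-f(x_i)}{\|s_i\|}+\frac1{S_i^2}\Big\}\Big\}. \tag{11}$$

The extra cost per iteration is one application of $T_i$ and two evaluations of $f$.

**Theorem 4 (Guarantee for all instances)** *Under Assumptions 1 and 2, rule (11) has the following properties.*

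*(a) On every instance, $\|w_i-x_i\|\le\bar B+2$, $\gamma_i\to0$, $d_i\to0$, and $\limsup_i f(w_i)\le f(x_\infty)$.*

*(b) On every improvable instance, $\sum_i\gamma_i<\infty$, and $w_i$ converges in norm to a point $w_\infty\in F$ with $f(w_\infty)<f(x_\infty)$.*

*(c) Suppose the perturbation step is replaced by*
$$\psi_i=x_i+\frac{S_i}{S_{i+1}}\,(w_i-\gamma_ig_i-x_i). \tag{12}$$
*Then (a) and (b) remain valid. Moreover, on every instance, improvable or not, $w_i$ converges in norm to a point of $F$ that satisfies (1).*

**Proof.** Given in Appendix D. ∎

**Remark 3:** In case (b), the run is an ordinary superiorized run with normalized subgradients and summable steps. The variant (12) is an anchoring step in the style of Halpern [20]. Its only purpose is to secure convergence of the whole sequence when $x_\infty$ is already optimal.

Rule (11) observes the unperturbed run, and its steps need not be summable when $x_\infty$ is optimal. Both features are unavoidable. By a *black-box rule* we mean a deterministic choice of $\gamma_i$ from $f$ and the iterates $\{w_j,x_j\}_{j\le i}$.

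**Theorem 5 (Limits of adaptation)** *Suppose a black-box rule produces summable steps and $f(w_\infty)<f(x_\infty)$ on every improvable projection instance in $\mathbb R^2$. Then:*

*(a) it cannot depend on $f$ and $\{w_j\}_{j\le i}$ alone;*

*(b) on some projection instance with $x_\infty$ optimal, either its steps are not summable or (1) fails.*

**Proof.** Given in Appendix E. ∎

## IV. Examples

The first two examples complete the proof of Theorem 2. The third proves the sharpness of Theorem 3.

*Example 1 (Coarse schedules):* In $\mathbb R^2$, write $w=(u,h)$ and let $f(w)=-h$. Take $C_1=\{h\le1+u\}$, let $C_2$ be the closed unit disc, and put $T_i=\Pi_{C_2}\Pi_{C_1}$. The arc $A=\{u^2+h^2=1,\ u,h\ge0\}$ lies in $F$, and the unique minimizer is $(0,1)$.

Let $(u,h)\in A$, so that $u+h\ge1$. The point $(u',h')=\Pi_{C_1}(u,h+\gamma)$ satisfies
$$u'=\max\Big\{u,\frac{u+h+\gamma-1}{2}\Big\}\ge\max\Big\{u,\frac\gamma2\Big\},\qquad 0\le h'\le h+\gamma .$$
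It equals either $(u,h+\gamma)$ or $(u',1+u')$, so its norm is at least one. Thus $\Pi_{C_2}$ rescales it to a point of $A$.

The quantity $k=1+h/u\in[1,\infty]$ is unchanged by rescaling. On $A$, it increases strictly with $h$ and satisfies $k\ge1/u$. For a trajectory that starts in $A$, we therefore have
$$k_{i+1}\le(1+\gamma_i)k_i,\qquad k_{i+1}\le1+4/\gamma_i\le 5/\gamma_i .$$
Consequently,
$$k_\infty\le5e^{R_i}/\gamma_i\qquad\text{whenever }\gamma_i>0. \tag{13}$$

Fix $\rho_0\in(0,1)$, and start at the point of $A$ with $k_0=6e^{1/\rho_0}/\rho_0$. Then $x_\infty=x_0$ is not optimal. Every schedule with $\rho>\rho_0$ has an index with $\gamma_i>\rho_0$ and $R_i<1/\rho_0$. By (13), $k_\infty<k_0$, so (1) fails for all these schedules on this one instance.

If instead $x_0=(0,1)$, then (13) shows that (1) fails for every nonzero schedule.

*Example 2 (Vanishing budgets):* Consider nonzero schedules with $\liminf B_n=0$. Passing to a subsequence, assume that $B_1\le1/6$ and $B_n\downarrow0$. Choose increasing integers $N_n\ge1$ such that schedule $n$ spends at least $0.9B_n$ in its first $N_n$ steps. Define
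$$\chi(h)=\sum_{n\ge1}\frac{2^{-n-2}}{N_n}\big(|h|-6B_{n+1}\big)_+ .$$
This function is convex and vanishes only at zero. It satisfies
$$\chi(h)\le\frac{|h|}4\ \text{ for all }h,\qquad\chi(h)\le\frac{3B_n}{2N_n}\ \text{ for }|h|\le6B_n. \tag{14}$$

In $\mathbb R^4$, write $w=(u_1,u_2,h,v)$ and take
$$f(w)=2|u_1+h|+u_2,\qquad C_1=\{|u_1|,|u_2|\le1,\ v=0\},\qquad C_2=\{v\ge\chi(h)\}.$$
Let $T_i=\Pi_{C_1}\Pi_{C_2}$ and $x_0=(0,0,1,0)$. Then $F=[-1,1]^2\times\{(0,0)\}$ and $x_\infty=0$, so $f(x_\infty)=0>f^o=-1$.

Run schedule $n$. All the points $w_i$ and $\psi_i$ have $v=0$ and $|u_1|,|u_2|\le B_n$. A feasibility step therefore leaves $(u_1,u_2)$ unchanged and changes $h$ by at most $\chi(h)$. By (14), it maps a value $h>6B_n$ to a value above $9B_n/2$, and it lowers a value in $[0,6B_n]$ by at most $3B_n/(2N_n)$. Induction gives
$$h_i\ge\frac92B_n-\sum_{j<i}\gamma_j-\frac{3iB_n}{2N_n}\ge2B_n,\qquad i\le N_n .$$

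Hence $u_1+h>0$ and $g_i=(2,1,2,0)/3$ during the first $N_n$ steps. At time $N_n$ we have $(u_1,u_2)=-(2t/3,t/3)$ with $t\ge0.9B_n$, so $2|u_1|+u_2=t$. The remaining steps change this quantity by at most $0.3B_n$. Since $h=0$ in the limit, $f(w_\infty)\ge0.6B_n>f(x_\infty)$ for every $n$.

*Example 3 (Sharpness of the threshold):* Let $\tau\ge2$ be an integer, let $\sigma,a\in(0,1]$, and let $\gamma_i=a\alpha^i$. Suppose that
$$\frac1{1-\alpha}=\theta\,\frac{\tau}{4\sigma^2}\qquad\text{with }\theta<1 .$$
In $\mathbb R^2$, take $F=\{h=0\}$, the relaxed projection $T_i(u,h)=(u,(1-1/\tau)h)$, and
$$f(u,h)=|\sigma u-h|-2h,\qquad x_0=(u_0,h_0)=\big((1-\theta)\sigma a/4,\ \tau a/4\big).$$
Conditions (6) and (9) hold with $\ell=f^o=0$, and $f$ is $\sqrt{10}$-Lipschitz. The right side of (10) is at most $640\tau/\sigma^2$. The instance is improvable, since $x_\infty=(u_0,0)$. We show that (1) fails.

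Every subgradient has the form $(\sigma\xi,-2-\xi)$ with $|\xi|\le1$, and $\xi=-1$ when $\sigma u<h$. A perturbation thus raises $h$ by at least $\gamma_i/2$ and changes $u$ by at most $\sigma\gamma_i$. When $\sigma u<h$, it raises $u$ by at least $\sigma\gamma_i/2$. In particular, $u_1\ge\sigma a/2>u_0$. Since $(1-1/\tau)(\tau/4+1/2)\ge\tau/4$, induction gives $h_i\ge\tau\gamma_i/4$.

If $\sigma u_i<h_i$ for all $i$, then $u_\infty\ge u_1>u_0$. Otherwise, let $i$ be the first index with $\sigma u_i\ge h_i$. Then $u_i\ge u_1$ and $\sigma R_i=\theta\tau\gamma_i/(4\sigma)\le\theta u_i$, so $u_\infty\ge(1-\theta)u_1>u_0$. In both cases, $f(w_\infty)=\sigma u_\infty>\sigma u_0=f(x_\infty)$.

## V. Conclusion

We have determined when summable subgradient perturbations improve the limit of a feasibility-seeking algorithm. A sequence of prescribed schedules is eventually superior exactly when its budgets stay away from zero and its coarseness vanishes. For geometric schedules, the required decay rate is explicit and of sharp order, and on linear programs it yields an exact solution. No single nonzero schedule serves all instances. An adaptive rule that observes the unperturbed run does, with summable steps and a strict gain whenever a gain is possible.

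## Appendix A: Proofs of Lemmas 1, 2 and 4

*Lemma 1.* Put $\Delta=\|w-z\|^2-\|T_{i,P}w-z\|^2$ and $e=\sqrt\Delta/\omega$. By firm nonexpansiveness, a factor $I+\lambda(U_k-I)$ applied at $v$ lowers the squared distance to $z$ by at least
$$\lambda(2-\lambda)\|U_kv-v\|^2\ge\omega\|U_kv-v\|^2 .$$
The squared norm is convex, and the weights are at least $\omega$. Hence every factor evaluated in $T_{i,P}w$ has $\|U_kv-v\|\le e$ and moves its argument by at most $2e$.

It follows that $U_j$ is evaluated at some $v$ with $\|v-w\|\le2e(Pq-1)$. Since $I-U_j$ is nonexpansive, $\|U_jw-w\|\le2Pqe$, which is (3).

Now fix $\mathcal B$ and $\varepsilon$. There is $n$ such that $\max_{j\le n}\|U_jw-w\|\ge1/n$ for all $w\in\mathcal B$ with $d(w,F)\ge\varepsilon$, since a sequence of counterexamples would contradict regularity. Assumption 1 follows from (3) with $P=\max_{j\le n}P_j$.

*Lemma 2.* Part (a) follows by induction from nonexpansiveness.

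For (b), enlarge $\mathcal B$ to a closed ball of radius $r$ centered at some $z\in F$. The operators map this ball into itself and do not increase $d(\cdot,F)$. While that distance is at least $\varepsilon$, each block of $P$ operators lowers the squared distance to $z$ by at least $\delta$. So $n=P(\lfloor r^2/\delta\rfloor+1)$ works. The last claim in (b) then follows from (a).

For (c), note that $\|w_j-\Pi_Fw_i\|\le d_i+R_i$ for all $j\ge i$. The sequence is therefore bounded, so $d_i\to0$. Moreover, $\|w_j-w_i\|\le2d_i+R_i$, so it is a Cauchy sequence.

These arguments use only the norms of the perturbations, and not their directions.

*Lemma 4.* Fix $z\in F$ and put $\ell_1=\sup\{f(v):\|v-z\|\le1\}$. Call time $i$ *outward* if $\|\psi_i-z\|>\|w_i-z\|$. At such a time, $g_i\ne0$ and $\langle g_i,w_i-z\rangle<1$. Hence
$$f(w_i)\le f(z+g_i)-\|s_i\|\big(1-\langle g_i,w_i-z\rangle\big)\le\ell_1 .$$

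Choose $r\ge\|x_0-z\|$ so that $K_{\ell_1+1}$ lies in the open ball of radius $r-1$ about $z$. Let $L_1\ge1$ be a Lipschitz constant of $f$ on the closed ball of radius $r+1$ about $z$. Then
$$r\le\|v-z\|\le r+1\ \text{ and }\ f(v)\le\ell_1\quad\Longrightarrow\quad d(v,F)\ge1/L_1, \tag{15}$$
because otherwise $\Pi_Fv$ would be a point of $K_{\ell_1+1}$ outside the open ball of radius $r-1$.

Take $P$ and $\delta$ from Assumption 1, for the ball of radius $r+1$ and $\varepsilon=1/L_1$. Set $\gamma_{\max}=\min\{1,\delta/(2P(r+1))\}$. Suppose that $\|w_i-z\|\le r+1$. If $\|w_i-z\|<r$ or $i$ is not outward, then $\|w_{i+1}-z\|\le r+1$. Otherwise, (15) and Lemma 2(a) give
$$\|w_{i+P}-z\|\le\|w_i-z\|-\frac{\delta}{2(r+1)}+P\gamma_{\max}\le r+1 .$$
The trajectory thus returns to this ball at least once every $P$ steps, and it stays within distance $r+1+P$ of $z$.

For a projection instance, the function $p(w)=\max_jd(w,C_j)$ is convex and vanishes at $z$. By regularity and (15), there is $\delta'>0$ such that $p(v)\ge\delta'$ whenever $\|v-z\|=r$ and $f(v)\le\ell_1$.

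At an outward time with $\Lambda=\|w_i-z\|\ge r$, the point $v=z+r(w_i-z)/\Lambda$ has both properties, by convexity of $f$. Convexity of $p$ then gives $p(w_i)\ge\delta'\Lambda/r$. By (3), now with $P=\max_jP_j$, there is a constant $\kappa>0$ such that
$$\|w_{i+P}-z\|\le(1-\kappa)\Lambda+P$$
for all steps in $[0,1]$. The right side is at most $\Lambda$ once $\Lambda\ge P/\kappa$. The return argument therefore applies with $r$ replaced by $\max\{r,P/\kappa\}$. ∎

## Appendix B: Proof of Theorem 1

By Assumption 3 and weak lower semicontinuity, $f$ has a minimizer $z^o$ over $F$. Put $G=f(x_\infty)-f^o>0$, and let $D$ be the diameter of $K_{f(x_\infty)}$. By Lemma 4, some open ball $\mathcal B$ centered in $F$ contains this set and all the trajectories under consideration. Let $W$ be its diameter, and let $L$ be a Lipschitz constant of $f$ on its closure. Note that $L\ge G/D$. Define
$$b_1=\frac{2LD^2}{G},\qquad b_0=2b_1,\qquad t=\frac{b}{b+b_1},\qquad\ell=f^o+(1-t)G .$$

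We first verify (6) by the classical argument of [21]. For $z\in F\setminus K_\ell$, let $z'$ be the point of the segment $[z^o,z]$ with $f(z')=\ell$. Convexity gives
$$\frac{f(z)-\ell}{\|z-z'\|}\ge\frac{\ell-f^o}{\|z'-z^o\|}\ge\frac{(1-t)G}{D}=:\sigma .$$
Thus Lemma 3 applies with $c=\sigma/L\le1$. Since $(1-t)x_\infty+tz^o\in K_\ell$, we also have
$$d(x_\infty,K_\ell)\le tD=cb/2. \tag{16}$$

Let $e\in(0,1]$, and take $n$ from Lemma 2(b) for the set $\mathcal B$ and the accuracy $e$. Put $Q=2W/c$ and $\varepsilon=e/(n(Q+3))$. Given a schedule with $B\ge b$ and $\rho\le\varepsilon$, let $m_0$ be the first index with $R_{m_0}\le Q+2$, and set $m=m_0+n$.

For $j\ge m_0$, we have $\gamma_j\le\rho(1+R_j)\le e/n$. Lemma 2(a) and (b) then give $d_i\le2e$ for all $i\ge m$, so the supremum in (7) is at most $10e/c$. We also have $R_m\ge R_{m_0}-e$. For the first term in (7), there are two cases.

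If $m_0>0$, then $R_{m_0}\ge R_{m_0-1}-1>Q+1$. Hence $R_m\ge Q$ and $V_m-\frac c2R_m\le W-\frac c2Q=0$.

If $m_0=0$, then $m=n$. Lemma 2 gives $\|w_n-x_n\|\le e$ and $\|x_n-x_\infty\|\le2e$. By (16),
$$V_m-\frac c2R_m\le\frac{cb}2+3e-\frac c2(b-e)\le4e .$$

In both cases, $d(w_\infty,K_\ell)\le10e/c$, and so
$$f(w_\infty)-f^o\le\frac{b_1}{b_1+b}\,G+\frac{10Le}{c}.$$
Since $b_1/(b_1+b)<b_0/(b_0+b)$, a small enough $e$, depending only on the instance and on $b$, gives (8). ∎

## Appendix C: Proof of Theorem 3

Condition (10) implies $1-\alpha\le1/(48\tau)$, so $\alpha\ge\alpha^\tau\ge3/4$. We claim that
$$d_i\le C\gamma_i\quad\text{for all }i,\qquad\text{where }C=\frac{4d_0}{3a}+4\tau .$$
For $i<\tau$, this follows from $d_i\le d_0+\tau a$ and $\gamma_i\ge3a/4$. If it holds at time $i$, then (9) and Lemma 2(a) give
$$d_{i+\tau}\le\frac{d_i}2+\tau\gamma_i\le\frac43\Big(\frac C2+\tau\Big)\gamma_{i+\tau}\le C\gamma_{i+\tau},$$
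which proves the claim.

Put $c=\sigma/L$. Using $d_0\le V_0$, $R_{i+1}=\alpha\gamma_i/(1-\alpha)$ and (10), we obtain
$$\frac{4d_i+2\gamma_i}{c}\le\frac6c\Big(\frac{V_0}{a}+3\tau\Big)\gamma_i\le\frac c2R_{i+1}.$$
Condition (10) also gives $\frac c2R_0\ge V_0$. Lemma 3 with $m=0$ therefore yields $w_\infty\in K_\ell$. The rate follows from Lemma 2(c). ∎

## Appendix D: Proof of Theorem 4

*Part (a).* Since $S_{i+1}=S_i+\gamma_i\le2S_i$, we have
$$\sum_i\frac{\gamma_i}{S_i^2}\le2\sum_i\Big(\frac1{S_i}-\frac1{S_{i+1}}\Big)\le2 .$$
Put $E_i=\|w_i-x_i\|$, and call time $i$ *corrected* if $\gamma_i>\bar\gamma_i$. At such a time,
$$0<\gamma_i\le\frac{f(w_i)-f(x_i)}{\|s_i\|}+\frac1{S_i^2}. \tag{17}$$
Relations (4) and (5) with $z=x_i$ then give $E_{i+1}^2\le E_i^2-\gamma_i^2+2\gamma_i/S_i^2$. At every other time, $\gamma_i=\bar\gamma_i$ and $E_{i+1}\le E_i+\bar\gamma_i$. Induction from $E_0=0$ yields
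$$E_i\le\sum_{j<i}\bar\gamma_j+\Big(2\sum_{j<i}\frac{\gamma_j}{S_j^2}\Big)^{1/2}\le\bar B+2 .$$
Consequently, at all times,
$$E_{i+1}^2\le E_i^2-\gamma_i^2+\nu_i,\qquad\nu_i=\frac{2\gamma_i}{S_i^2}+(2\bar B+6)\bar\gamma_i . \tag{18}$$

The $\nu_i$ are summable, so $\sum_i\gamma_i^2<\infty$ and $\gamma_i\to0$. The iterates are bounded, so $d_i\to0$ by Lemma 2(b), and $\|s_i\|\le L$ for some $L>0$. Once $\gamma_i<1$, rule (11) implies
$$f(w_i)-f(x_i)\le\Big(\gamma_i-\frac1{S_i^2}\Big)\|s_i\|. \tag{19}$$
This also holds when $s_i=0$, because $w_i$ then minimizes $f$ over $\mathcal H$. Since $f(x_i)\to f(x_\infty)$, part (a) follows.

*Part (b).* Choose $z\in F$ with $G=f(x_\infty)-f(z)>0$, and suppose that $S_i\to\infty$. By (17), corrected times satisfy $f(w_i)\ge f(x_i)-L/S_i^2$. At all late corrected times, we therefore have $f(w_i)-f(z)\ge G/2$ and $\gamma_i\le G/(2L)$. Relations (4) and (5) give
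$$\|w_{i+1}-z\|^2\le\|w_i-z\|^2-\frac{G}{2L}\gamma_i . \tag{20}$$
At uncorrected times, $\|w_i-z\|^2$ grows by at most a constant times $\bar\gamma_i$. Summing shows that $\sum_i\gamma_i<\infty$, a contradiction.

Hence $S_i\to S_\infty<\infty$, and $w_i\to w_\infty\in F$ by Lemma 2(c). If $\liminf_i\|s_i\|>0$, then (19) gives $f(w_\infty)<f(x_\infty)$. Otherwise, we pass to the limit in $f(w_i)\le f(z)+\|s_i\|\,\|w_i-z\|$ along a subsequence with $s_i\to0$. This gives $f(w_\infty)\le f(z)<f(x_\infty)$.

*Part (c).* Formula (12) multiplies $\psi_i-x_i$ by $S_i/S_{i+1}\le1$. The bounds on $E_i$ therefore remain valid, and the right side of (18) may be multiplied by $(S_i/S_{i+1})^2$. The additional displacement of $\psi_i$ is at most $(\bar B+3)\gamma_i/S_{i+1}$. It is $O(\gamma_i)$, so Lemma 2 still applies. If $S_i\to\infty$, it is $o(\gamma_i)$, so (20) holds at late corrected times with $G/(4L)$ in place of $G/(2L)$. The proofs of (a) and (b) are otherwise unchanged.

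Now consider any instance. If $S_i$ is bounded, then $w_i$ converges to a point of $F$, and (a) gives (1). If $S_i\to\infty$, we sum the inequalities $S_{i+1}^2E_{i+1}^2\le S_i^2(E_i^2+\nu_i)$ and obtain
$$E_i^2\le\sum_{j<i}\nu_j\,(S_j/S_i)^2\longrightarrow0$$
by dominated convergence. Thus $w_i\to x_\infty$, and (1) holds with equality. ∎

## Appendix E: Proof of Theorem 5

*Part (a).* Suppose the rule depends only on $f$ and the perturbed iterates. Take $f(u,h)=-u$, $x_0=0$, $F=\mathbb R^2$ and $T_i=I$. This instance is improvable, so the rule produces $w_i=(u_i,0)$ with $u_i\uparrow B$ for some $B\in(0,\infty)$. Put $b=0.9B$, and choose $P$ with $u_P>b$.

Form a second instance with the same $f$ and $x_0$, and with the half-planes
$$C_1=\{u+h\ge b\},\qquad C_2=\{u\ge b\},\qquad C_3=\{u-h\ge b\}.$$
Let $T_i=\Pi_{C_3}\Pi_{C_2}\Pi_{C_1}$ when $i$ is a positive multiple of $P$, and let $T_i=I$ otherwise. For $i\ge P$, the points $\psi_i$ of the first run lie in all three half-planes. By induction, the rule produces the same trajectory as before, so $f(w_\infty)=-B$.

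At time $P$, the unperturbed run passes through
$$(0,0)\to(b/2,b/2)\to(b,b/2)\to(5b/4,b/4).$$
The last point is feasible, so it equals $x_\infty$. The second instance is improvable, yet $f(x_\infty)=-9B/8<f(w_\infty)$. This is a contradiction.

*Part (b).* Use Example 1 with $x_0=(0,1)$. If the steps are summable and (1) holds, then (13) forces all of them to vanish. The rule then observes $w_i=x_i=(0,1)$ at all times. By induction, it makes the same observations and takes no step when the only constraint is the disc of radius two about the origin. That instance is improvable, which contradicts the hypothesis. ∎
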